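\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Lroll}{\mathcal L_{\mathrm{roll}}}
\newcommand{\Lpath}{\mathcal L_{\mathrm{path}}}
\newcommand{\Lloc}{\mathcal L_{\mathrm{local}}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Aff}{Aff}

\begin{document}

\title{Diffusion Samplers with Small BSDE Residuals\\ Can Fail Only by Dropping Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}
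\maketitle

\begin{abstract}
Diffusion samplers for unnormalized densities are monitored through residuals evaluated along their own trajectories. For multimodal targets, these residuals can be small while the sampler is wrong. We determine how it can be wrong. Suppose that the learned control, the gradient of the learned value function, and the gradient of the target log-density are $L$-Lipschitz. We prove that the output of the Euler scheme is within $O(L\sqrt{\text{loss}})$ in total variation of the target conditioned on an explicit set. This set has conductance $O(L^2\,\text{loss})$, and the learned normalizing constant estimates its mass. The implied constants are absolute, so there is no dependence on the dimension and no isoperimetry or coverage assumption. Conversely, when the exact score is Lipschitz, every set of small conductance arises in this way. For mixtures of well-mixing components, each component is therefore either dropped or sampled with the correct shape and the correct relative weight.
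\end{abstract}

\section{Introduction}

Diffusion models generate samples by reversing a process that turns data into noise \cite{song}. The same construction is now widely used when there are no data and the target is a density known up to a constant \cite{pis,dds}. Its main attraction is the prospect of sampling multimodal distributions, on which local Markov chains mix slowly.

Batista, Gon\c{c}alves, Saporito and Targino \cite{rbds} write the reverse diffusion as a forward-backward stochastic differential equation (FBSDE). They learn a value function and a control from residuals of the backward equation. They also point out that these residuals do not certify the sampler: their error bound involves the unknown exact score along the unknown exact trajectories. Some gap is unavoidable, since a sampler that never visits a distant mode pays nothing for it on its own trajectories.

In this work, we ask what the residuals do certify. A sampler might distort a mode, give it the wrong weight, or miss it. We show that a small residual leaves only the last possibility, in any dimension and however multimodal the target is.

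The difficulty is that residuals live on path space. A small pathwise residual says that the learned path law is close to the exact one conditioned on some event. Conditioning on a path event can multiply the terminal density by any function with values in $[0,1]$, so this says almost nothing about the samples. We prove that, for Lipschitz networks, the event is essentially determined by the endpoint. On a short time window, an integration by parts shows that the sampler has nearly the correct bridges. Given the endpoint, the noising process is Gaussian whatever the target. Its spectral gap then joins the windows without any use of the geometry of the target.

Our contributions are this structure theorem (Theorem~\ref{thm:main}) and its converse (Theorem~\ref{thm:converse}). They hold for the discrete-time sampler itself, and together they describe its approximate on-policy minimizers. We deduce an all-or-nothing law for mixtures, which includes a dimension-free certificate for every smooth target satisfying a Poincar\'e inequality. We also show that the set of sampled modes cannot change while the loss stays small.

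\section{Reverse diffusions and their residuals}

Let $p_0=\pi/c$ be a positive density on $\R^n$, with $c$ unknown. We write $\gamma_v$ for the density of $N(0,vI_n)$ and $\gamma=\gamma_1$. For a constant diffusion scale $\beta$, the FBSDE of \cite{rbds} is
\[
dX_t=(\tfrac12\beta^2X_t+\beta Z_t)\,dt+\beta\,dW_t,\qquad
dY_t=\tfrac12|Z_t|^2dt+Z_t\cdot dW_t,\qquad Y_T=\log\pi(X_T).
\]
Networks $u_\theta$ and $\widehat z_\theta$ approximate $Y$ and $Z$ on the grid $t_k=kT/N$. Put $h=\beta^2T/(2N)$, $T_\beta=Nh$ and $s_k=\widehat z_\theta(t_k,\cdot)/\beta$. The sampler is
\begin{equation}\label{eq:euler}
X_0\sim\gamma,\qquad X_{k+1}=(1+h)X_k+2h\,s_k(X_k)+\sqrt{2h}\,\xi_k,
\end{equation}
with independent standard Gaussian vectors $\xi_k$. We denote the law of $X_N$ by $q$.

Let $u_k=u_\theta(t_k,\cdot)$ for $0<k<N$. At the two ends we set
\begin{equation}\label{eq:ends}
u_N=\log\pi,\qquad u_0=y_0+\log\gamma,\qquad \widehat c=(1+h)^{nN}e^{y_0},
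\end{equation}
where $y_0$ is a fitted scalar. We call $\widehat c$ the learned normalizing constant. In \cite{rbds} the function $u_0$ is free. The choice \eqref{eq:ends} leaves the sampler unchanged and makes the residuals register the error of the Gaussian initialization.

The residual between steps $i$ and $j$ is
\[
R_{i,j}=u_j(X_j)-u_i(X_i)-\sum_{k=i}^{j-1}\Big(h|s_k(X_k)|^2+\sqrt{2h}\,s_k(X_k)\cdot\xi_k\Big),
\]
where an index outside $[0,N]$ is replaced by the nearest endpoint. Write $R=R_{0,N}$. For a rollout length $\ell$, define
\[
\Lloc=\sum_{i=0}^{N-1}\E\,R_{i,i+1}^2,\qquad
\Lroll=\frac1\ell\sum_{i=1-\ell}^{N-1}\E\big[R_{i,i+\ell}^2\wedge1\big],\qquad
\Lpath=\E\,R^2 .
\]
All expectations are taken under \eqref{eq:euler}. These are on-policy versions of the three losses of \cite{rbds}, summed rather than averaged over time. The truncation in $\Lroll$ only makes that loss smaller. The three residuals are also known as the detailed, sub-trajectory and trajectory balance residuals \cite{tb,subtb,sendera}, and minimizing $\Lpath$ over $y_0$ gives the log-variance loss \cite{nr}.

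Our main result uses the following two assumptions.

\begin{assumption}[Lipschitz continuity]\label{ass:lip}
There is $L\ge1$ such that $s_0,\dots,s_{N-1}$ and $\nabla u_1,\dots,\nabla u_N$ are $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Short rollouts]\label{ass:roll}
The integer $\ell$ is even, $2\le\ell\le N$, and $\tau:=\ell h\le 1/(10L)$.
\end{assumption}

\begin{remark}
The only condition on the target is that $\nabla\log\pi$ is Lipschitz. No relation between $s_k$ and $u_k$ is required. Thus the gradient, direct and hybrid parametrizations of \cite{rbds} are all allowed, with or without clipping.
\end{remark}

\subsection{Other approaches}

A posteriori estimates for deep BSDE methods were obtained by Han and Long \cite{hanlong} under weak coupling. Andersson, Andersson and Oosterlee \cite{aao} found strongly coupled examples with a small loss and a wrong solution. Bender and Flierl \cite{bf} recently allowed strong coupling. They assume a Lipschitz driver and terminal function, and their bound carries a factor $\exp(CK^4)$, where $K$ bounds the norm of the control. In our setting the driver is quadratic, $\log\pi$ need not be Lipschitz, and the control typically has norm of order $\sqrt n$. For generative flows, bounds on the sampling error such as those in \cite{brunswic} require the training distribution to cover the state space.

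The blindness of model-based diagnostics to missing modes is documented in \cite{blessing}. The work closest to our question is that of Xu \cite{xu}. For samplers with a tractable density, Xu observes that a restriction of the target to some of its basins has perfect effective sample size, whereas wrong basin weights lower it. The density of a diffusion sampler is not available, and our task is to reach such a conclusion from path residuals.

For Langevin algorithms, the guarantees available without isoperimetry concern approximate stationarity \cite{bala}, which leaves the weights of separated modes undetermined. The guarantee below also fixes the relative weights of the modes that are present.

\section{What the residuals certify}

We first say what it means for a set to be metastable. Draw $X\sim p_0$, observe $Y=X+\sqrt v\,\xi$ with independent $\xi\sim\gamma$, and draw a fresh $X'$ from the law of $X$ given $Y$. The move from $X$ to $X'$ is one step of the proximal sampler \cite{lst}. The conductance of a set $S$ with $p_0(S)>0$ is
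\begin{equation}\label{eq:cond}
\Phi_v(S)=\mathbb P(X'\notin S\mid X\in S)=\frac{\E\Var(\one_S(X)\mid Y)}{p_0(S)} .
\end{equation}
It is nondecreasing in $v$, since further noise cannot improve the estimation of $\one_S(X)$. A union of well-separated modes has small conductance.

Next we identify the set that the sampler has learned. By \eqref{eq:euler}, each $\xi_k$ is determined by $(X_k,X_{k+1})$, so $R$ is a function of the path. We may therefore evaluate it on the \emph{noising chain}
\begin{equation}\label{eq:noise}
X_k=\frac{X_{k+1}+\sqrt{2h}\,\xi'_k}{1+h},\qquad k=N-1,N-2,\dots,
\end{equation}
where the $\xi'_k$ are independent standard Gaussian vectors. Define
\begin{equation}\label{eq:S}
S=\big\{x:\ \text{the noising chain from $X_N=x$ has $R\le1$ with probability at least $1/2$}\big\}.
\end{equation}
We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:lip} and~\ref{ass:roll} hold, and put
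\[
\delta=\frac1\tau\min\Big\{\big(41+\sqrt{T_\beta}\big)\sqrt{\Lroll},\ \ 130\sqrt{\Lpath+\Lloc}\Big\}.
\]
If $\delta<1$, then the set \eqref{eq:S} has $p_0(S)>0$, and
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\TV\big(q,\ p_0(\cdot\mid S)\big)\le\delta$;
\item $\Phi_\tau(S)\le2\delta^2$;
\item $(1-\delta)^2\,\widehat c\le\int_S\pi\le(1+\delta)^2\,\widehat c$.
\end{enumerate}
\end{theorem}

If $h\le1/(20L)$ and $T_\beta\ge1/10$, we can choose $\ell$ with $\tau\ge1/(20L)$. Then
\begin{equation}\label{eq:simple}
\delta\le 2600\,L\sqrt{\Lpath+\Lloc}.
\end{equation}
There are no separate discretization or initialization terms, because the residuals already measure both errors. We have not optimized the constants.

\begin{remark}
Suppose $u_k=u(t_k,\cdot)$ and $s_k=\nabla u_k$ for a fixed $u\in C^{1,2}$ with bounded spatial Hessian, polynomially bounded time derivative, and the boundary values \eqref{eq:ends}. Taylor's formula gives $\Lloc\to0$ as $N\to\infty$ with $T$ fixed. For such samplers, \eqref{eq:simple} becomes a bound in terms of the trajectory balance loss alone.
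\end{remark}

For mixtures the theorem takes a concrete form. Let $p_0=\sum_kw_k\mu_k$, with positive weights $w_k$ and probability measures $\mu_k$. For a nonempty set of indices $I$, write $p_I=\sum_{k\in I}w_k\mu_k\big/\sum_{k\in I}w_k$.

\begin{corollary}[All or nothing]\label{cor:mix}
In the setting of Theorem~\ref{thm:main}, suppose every $\mu_k$ has Poincar\'e constant at most $C_P$. Put $I=\{k:\mu_k(S)>1/2\}$ and $\delta_*=\delta+4(1+C_P/\tau)\delta^2$. If $\delta_*<1$, then $I$ is nonempty and
\[
\TV(q,p_I)\le\delta_* .
\]
In particular, if $p_0$ itself has Poincar\'e constant at most $C_P$, then $\TV(q,p_0)\le\delta_*$.
\end{corollary}

The number of components, their weights and their locations enter this bound only through $L$. The Poincar\'e constant appears only at second order in $\delta$.

One may ask whether the residuals exclude any metastable set. They do not, provided the exact score is Lipschitz. The next assumption requires this, as \cite{rbds} does, but uniformly in the horizon.

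\begin{assumption}[Regular exact score]\label{ass:score}
The target has a finite second moment, and $\|\nabla^2\log(p_0*\gamma_v)\|_{\mathrm{op}}\le L_0/(1+v)$ for all $v\ge0$.
\end{assumption}

\begin{theorem}[Converse]\label{thm:converse}
Let Assumption~\ref{ass:score} hold and let $v,\lambda\in(0,1]$. Let $B$ be any Borel set with $p_0(B)>0$ and $\Phi_v(B)\le\lambda$. Put
\[
\kappa=\log\frac{e}{\lambda\,p_0(B)},\qquad L=16\,(L_0+1/v)\,\kappa .
\]
For small $h$ and large $T_\beta$ there are functions $(u_k,s_k)$ satisfying \eqref{eq:ends} and Assumption~\ref{ass:lip} with this $L$, such that
\[
\TV\big(q,p_0(\cdot\mid B)\big)\le3\lambda+o(1),\qquad
\Lroll\le4\lambda+o(1),\qquad
\Lpath+\Lloc\le8\kappa^2\lambda+o(1).
\]
Here $o(1)$ tends to zero, uniformly in $\ell\le N$, as $h\to0$, $T_\beta\to\infty$ and $hT_\beta\to0$.
\end{theorem}

Thus the outputs of samplers with small residuals are the restrictions of the target to metastable sets, up to the factors and the change of noise level displayed in the two theorems. For $B=\R^n$, the construction makes all three losses tend to zero with $L=\max\{1,2L_0\}$. Hence $\delta$ can be made arbitrarily small. All proofs are given in Appendices~\ref{app:lemmas} and~\ref{app:proofs}.

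\section{The validation algorithm}

Given a Lipschitz bound $L$, the hypothesis of Theorem~\ref{thm:main} can be checked from finitely many trajectories. The loss $\Lroll$ is the mean of a random variable with values in $[0,N/\ell+1]$. Let $\widehat{\mathcal L}$ be its average over $m$ independent trajectories. The multiplicative Chernoff bound gives, with probability at least $1-\alpha$,
\begin{equation}\label{eq:chernoff}
\Lroll\le2\widehat{\mathcal L}+\frac{2(T_\beta/\tau+1)\log(1/\alpha)}{m}.
\end{equation}
The number of trajectories needed does not depend on $n$.

\begin{algorithm}[H]
\caption{Validation of a trained sampler}
\begin{algorithmic}[1]
\Require $\log\pi$, networks $(u_k,s_k)$, Lipschitz bound $L$, level $\alpha$, probe points
\State Choose $\ell$ as in Assumption~\ref{ass:roll} and simulate $m$ fresh trajectories of \eqref{eq:euler}
\State Bound $\Lroll$ by \eqref{eq:chernoff}, and hence bound $\delta$
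\State From each probe point, run several noising chains and record the fraction with $R\le1$
\State \Return the bound on $\delta$ and the probe points whose fraction is below $1/2$
\end{algorithmic}
\end{algorithm}

The third step is a Monte Carlo membership test for $S$. By Corollary~\ref{cor:mix}, a suspected mode can be tested using local samples from it, without knowing its weight. Finding candidate modes remains a separate search problem.

\subsection{Consequences for training}

The all-or-nothing law splits the region of small loss into separate pieces.

\begin{corollary}[Loss barriers]\label{cor:barrier}
Consider a finite mixture as in Corollary~\ref{cor:mix}, with at least two components, and let $d=\min_{I\ne J}\TV(p_I,p_J)$. On a fixed grid, let $(u^t,s^t)_{t\in[0,1]}$ satisfy Assumptions~\ref{ass:lip} and~\ref{ass:roll}, with each $s^t_k(x)$ continuous in $t$. If $\delta_*<d/2$ for every $t$, then the set $I$ of retained components does not depend on $t$.
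\end{corollary}

Once the on-policy loss is below this threshold, no continuous descent within the $L$-Lipschitz class can recover a missing mode, whatever the size of the networks. This supports the use of off-policy states, such as the broad proposal of \cite{rbds}.

\section{Synthetic targets}

We illustrate the results on two examples that can be treated analytically.

\subsection{Separated Gaussian mixtures}

Let $p_0$ be an equal mixture of $M\ge2$ Gaussians with identity covariance, whose means are at mutual distances between $\Delta$ and $D$. Then $C_P=1$, and Assumption~\ref{ass:score} holds with $L_0=1+D^2/4$. Suppose $\Delta\ge1$ and $\Delta^2\ge C\log(MD)$ for a large absolute constant $C$.

A draw from one component lies outside the Voronoi cell of its mean with probability at most $Me^{-\Delta^2/16}$, both before and after adding unit noise. Hence $d\ge1/(2M)$. Moreover, the union $B_I$ of the cells indexed by $I$ satisfies
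\[
p_0(B_I)\ge\frac1{2M},\qquad \Phi_1(B_I)\le\lambda:=4M^2e^{-\Delta^2/16},\qquad \TV\big(p_0(\cdot\mid B_I),p_I\big)\le\lambda .
\]
For every nonempty $I$, Theorem~\ref{thm:converse} gives an approximate sampler for $p_I$ with $L=O(D^4)$ and $\Lpath+\Lloc=O(\Delta^4\lambda)$. By \eqref{eq:simple}, Corollary~\ref{cor:barrier} applies below the much higher level $c_0M^{-2}D^{-12}$, for an absolute $c_0>0$. That sublevel set of $\Lpath+\Lloc$ therefore has at least $2^M-1$ path components in the Lipschitz class, one for each choice of retained modes.

\subsection{A standard Gaussian}

Let $p_0=\gamma$ and $B=\{x_1>0\}$, so that $\Phi_v(B)\le\sqrt v$. As $v\to0$, Theorem~\ref{thm:converse} gives samplers with $L=O(v^{-1}\log(1/v))$ and $\Lroll=O(\sqrt v)$ whose output approaches a half-Gaussian. A polynomial dependence on $L$ in Corollary~\ref{cor:mix} is thus unavoidable, even for this target.

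\section{Conclusion}

Small on-policy residuals certify that a Lipschitz diffusion sampler draws from the target restricted to a metastable set, and they cannot certify more. For mixtures, they settle the shapes and relative weights of the sampled modes and leave open only whether all modes were found.

We do not prove that an optimizer reaches a small loss. Our global Lipschitz assumption covers the Gaussian and mixture targets of \cite{rbds}, but not its quartic, banana and ring targets. It would be useful to localize this assumption, and to treat controls learned without any value function.

\appendix

\section{Gaussian primer}\label{app:primer}

We use the following standard facts; see \cite{bgl} for the functional inequalities and \cite{janson} for (F4).

\begin{enumerate}[label=(F\arabic*)]
\item The affinity $\Aff(P,Q)=\int\sqrt{dP\,dQ}$ does not decrease under a measurable map, and $\TV^2\le1-\Aff^2$. If two nonzero finite measures are at $L^1$ distance $a$ and one has mass $m$, their normalizations are within $a/m$ in total variation.

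\item We have $\nabla^2\log(e^g*\gamma_v)(z)=\Sigma/v^2-I/v$, where $\Sigma$ is the covariance of the density proportional to $e^{g(y)}\gamma_v(z-y)$. If $\nabla g$ is $L$-Lipschitz and $Lv<1$, the Cram\'er--Rao and Brascamp--Lieb inequalities give $(1/v+L)^{-1}I\preceq\Sigma\preceq(1/v-L)^{-1}I$. The Hessian then has norm at most $L/(1-Lv)$.

\item A law $\mu$ has Poincar\'e constant at most $C$ if $\Var_\mu f\le C\int|\nabla f|^2d\mu$ for all smooth $f$. A $K$-Lipschitz image of a standard Gaussian has constant at most $K^2$. Convolution with $\gamma_t$ adds at most $t$ to the constant. If $\nu$ is $\frac12$-strongly log-concave, its covariance is at most $2I$, and $\KL(\mu\|\nu)\le\int|\nabla\log(d\mu/d\nu)|^2d\mu$.

\item For the standard Gaussian on a Euclidean space $H$, the space $L^2$ is the orthogonal sum of the Hermite chaoses of orders $m\ge0$. The $m$th chaos is identified with the symmetric tensors in $H^{\otimes m}$. If $A$ is an orthogonal projection, conditional expectation given $Ax$ acts on it as $A^{\otimes m}$.
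\end{enumerate}

\section{Short windows}\label{app:lemmas}

The first lemma says that, over a short time, a residual that is small in probability certifies the whole path law. Its proof is a finite-difference form of Bismut's integration by parts \cite{bismut}, in a direction that moves the learned process toward the exact one.

\begin{lemma}\label{lem:short}
Let $L\theta\le1/4$, and let $g:\R^n\to\R$ have an $L$-Lipschitz gradient. Let $b$ be a progressively measurable drift on $C([0,\theta];\R^n)$, with $b(\cdot,0)$ bounded and
\[
|b(t,\omega)-b(t,\omega')|\le L\sup_{s\le t}|\omega_s-\omega'_s| .
\]
Let $Q$ be the law of the solution of $dU=b(t,U)\,dt+dW$, $U_0=x$. Let $P$ be Wiener measure from $x$, weighted by $e^{g(\omega_\theta)}$ and normalized. Then, for every $y\in\R$,
\[
1-\Aff(P,Q)^2\le44\,\E\Big[\Big(g(U_\theta)-\int_0^\theta b\cdot dW-\frac12\int_0^\theta|b|^2dt-y\Big)^2\wedge1\Big].
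\]
\end{lemma}

\begin{proof}
In this proof $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2([0,\theta];\R^n)$. The measure $P$ is the law of the diffusion with drift $b^*(t,\cdot)=\nabla\log(e^g*\gamma_{\theta-t})$, which is $\frac43L$-Lipschitz by (F2). Put $D(t,\omega)=b(t,\omega)-b^*(t,\omega_t)$ and $D_t=D(t,U)$. Both drifts have linear growth, so Girsanov's theorem gives
\[
F:=\log\frac{dQ}{dP}(U)=\int D\cdot dW+\tfrac12\|D\|^2=\int b\cdot dW+\tfrac12\|b\|^2-g(U_\theta)+\text{const}.
\]
The residual in the statement thus equals $k-F$ for a constant $k$. Let $\Theta=\tanh(F-k)$ and $\sigma^2=\E\Theta^2$. Since $\tanh^2z\le z^2\wedge1$, it suffices to prove $1-\Aff^2\le44\sigma^2$.

Let $\eta_t=D_t\one\{\int_0^t|D_s|^2ds<1\}$ and $a=\E\|\eta\|^2$. Then $\langle D,\eta\rangle=\|\eta\|^2=\|D\|^2\wedge1$. For small $\varepsilon>0$, define the adapted process $U^\varepsilon$ by
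\[
dU^\varepsilon_t=\big(b^*(t,U^\varepsilon_t)+D_t-\varepsilon\eta_t\big)dt+dW_t,\qquad U^\varepsilon_0=x .
\]
Gronwall's lemma gives $\sup_t|U^\varepsilon_t-U_t|\le e^{1/3}\varepsilon\sqrt\theta\,\|\eta\|$. Hence $\Gamma_t=D(t,U^\varepsilon)-D_t$ satisfies
\[
\|\Gamma\|\le\tfrac73L\theta e^{1/3}\varepsilon\|\eta\|\le\varepsilon\|\eta\| .
\]
Put $\zeta=\varepsilon\eta+\Gamma$ and $W^\varepsilon=W-\int_0^\cdot\zeta\,dt$. Then $dU^\varepsilon=b(t,U^\varepsilon)\,dt+dW^\varepsilon$ and $\|\zeta\|\le2\varepsilon\|\eta\|\le2\varepsilon$. Under the measure with density $\mathcal M=\exp(\int\zeta\cdot dW-\frac12\|\zeta\|^2)$, the pair $(U^\varepsilon,W^\varepsilon)$ therefore has the law of $(U,W)$. It follows that
\begin{equation}\label{eq:ibp}
\E\big[\mathcal M\tanh(F^\varepsilon-k)\big]=\E\Theta,
\end{equation}
where
\[
F^\varepsilon=\int(D+\Gamma)\cdot dW^\varepsilon+\tfrac12\|D+\Gamma\|^2
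=F+\int\Gamma\cdot dW-\varepsilon\|\eta\|^2-\varepsilon\langle\Gamma,\eta\rangle-\tfrac12\|\Gamma\|^2 .
\]
The last two terms are at most $\varepsilon^2$ in absolute value, and $F^\varepsilon-F=O(\varepsilon)$ in $L^4$. Also $\mathcal M=1+\int\zeta\cdot dW+O(\varepsilon^2)$ in $L^2$. Since $\tanh''$ is bounded, expanding \eqref{eq:ibp} gives
\[
\E\Big[(1-\Theta^2)\Big(\int\Gamma\cdot dW-\varepsilon\|\eta\|^2\Big)\Big]+\E\Big[\Theta\int\zeta\cdot dW\Big]=O(\varepsilon^2).
\]
We use $\E\int\Gamma\cdot dW=0$, the Cauchy--Schwarz inequality and It\^o's isometry to obtain
\begin{align*}
\varepsilon a&=\varepsilon\E\big[\Theta^2\|\eta\|^2\big]-\E\Big[\Theta^2\!\int\Gamma\cdot dW\Big]+\E\Big[\Theta\!\int\zeta\cdot dW\Big]+O(\varepsilon^2)\\
&\le\varepsilon\sigma^2+3\varepsilon\sigma\sqrt a+O(\varepsilon^2).
\end{align*}
Thus $a\le\sigma^2+3\sigma\sqrt a$, which implies $a\le11\sigma^2$.

Finally, let $F'=\int\eta\cdot dW+\frac12\|\eta\|^2$. We have $\E e^{-F'}=1$, and $\E e^{-F'/2}\ge1-a/4$ by Jensen's inequality. Hence $\E(e^{-F'/2}-1)^2\le a/2$. Moreover $F=F'$ outside the event $\{\|D\|\ge1\}$, which has probability at most $a$. Therefore
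\[
\Aff(P,Q)=\E e^{-F/2}\ge\E e^{-F'/2}-\E\big[e^{-F'/2};\|D\|\ge1\big]\ge1-\frac a4-a-\frac a{\sqrt2}\ge1-2a .
\]
We conclude that $1-\Aff^2\le4a\le44\sigma^2$.
\end{proof}

The second lemma is a spectral gap for resampling windows of the noising chain. It combines the stable decomposition argument for Schwarz methods \cite{lions} with the Hermite analysis of Gaussian Gibbs samplers \cite{amit}.

Run \eqref{eq:noise} from $X_N$ down to $X_{-\ell}$. For $i\in\mathbb Z$, let $J_i=\{k:-\ell\le k<N,\ i<k<i+\ell\}$. Let $E_i$ be conditional expectation given all $X_k$ with $k\notin J_i$.

\begin{lemma}\label{lem:gap}
Let $\ell$ be even and $\tau=\ell h\le1/10$. For any law of $X_N$ and any square-integrable function $f$ of the noising chain,
\[
\E\Var(f\mid X_N)\le\frac{18}{\tau^2\ell}\sum_i\E(f-E_if)^2 .
\]
\end{lemma}

\begin{proof}
Condition on $X_N$ and subtract the conditional mean. Then $(X_k)_{-\ell\le k<N}$ is a standard Gaussian vector in the space $H$ with norm
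\[
\|x\|_H^2=\frac1{2h}\sum_{k=-\ell}^{N-1}|d_k(x)|^2,\qquad d_k(x)=(1+h)x_k-x_{k+1},\qquad x_N=0 .
\]
Since $x_k=\sum_{j\ge k}(1+h)^{k-j-1}d_j(x)$, Young's inequality gives $\sum_k|x_k|^2\le h^{-2}\sum_k|d_k(x)|^2$.

Let $\chi(j)=4\ell^{-2}\max\{\min\{j,\ell-j\},0\}$. Then
\[
\sum_j\chi(j)=1,\qquad\sum_j\chi(j)^2\le\frac2\ell,\qquad\sum_j\big(\chi(j+1)-\chi(j)\big)^2=\frac{16}{\ell^3}.
\]
Put $x^i_k=\chi(k-i)x_k$. The vector $x^i$ is supported in $J_i$, we have $\sum_ix^i=x$, and
\[
d_k(x^i)=\chi(k-i)\,d_k(x)+\big(\chi(k-i)-\chi(k+1-i)\big)x_{k+1}.
\]
By Minkowski's inequality,
\[
\sum_i\|x^i\|_H^2\le\frac{(\sqrt2+4/\tau)^2}{\ell}\,\|x\|_H^2\le\frac{18}{\tau^2\ell}\,\|x\|_H^2 .
\]
Let $P_i$ be the orthogonal projection of $H$ onto the vectors supported in $J_i$. Applying Cauchy--Schwarz to $\|x\|_H^2=\sum_i\langle P_ix,x^i\rangle_H$ gives $\sum_iP_i\succeq(\tau^2\ell/18)I$.

Knowing the coordinates outside $J_i$ is the same as knowing $(I-P_i)x$. By (F4), on the chaos of order $m\ge1$ the operator $I-E_i$ acts as
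\[
I-(I-P_i)^{\otimes m}\succeq P_i\otimes I^{\otimes(m-1)} .
\]
Summing over $i$ gives $\sum_i(I-E_i)\succeq(\tau^2\ell/18)I$ on functions of mean zero. Integration over $X_N$ completes the proof.
\end{proof}

\section{Proofs}\label{app:proofs}

We write $a_k=(1+h)^{N-k}$ and
\[
v_k=2h\sum_{j=0}^{N-k-1}(1+h)^{2j}=\frac{a_k^2-1}{1+h/2}.
\]
Under the noising chain, $a_kX_k$ equals $X_N$ plus independent noise with law $\gamma_{v_k}$. We also write $K(x,y)=\gamma_{2h}(y-(1+h)x)$ for the uncontrolled Euler kernel.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: the residual is a log-density.}
The transition density of \eqref{eq:euler} is $K(x_k,x_{k+1})\exp(h|s_k|^2+\sqrt{2h}\,s_k\cdot\xi_k)$. The backward transition density of \eqref{eq:noise} is $(1+h)^nK(x_k,x_{k+1})$. Let $Q$ be the path law of the sampler, let $P^*$ be the law of the noising chain with $X_N\sim p_0$, and let $\Pi=(c/\widehat c)P^*$. Then $\Pi$ has density $e^{-y_0}\pi(x_N)\prod_kK(x_k,x_{k+1})$. The definition of $R$ and \eqref{eq:ends} give
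\[
dQ=\varphi^2\,d\Pi,\qquad\varphi=e^{-R/2}.
\]
Extend both measures to the indices $-1,\dots,-\ell$ by running \eqref{eq:noise} from $X_0$. The identity persists, $Q$ is still a Markov chain, and $\varphi$ does not depend on the new coordinates.

From now on $\|\cdot\|$ is the norm of $L^2(\Pi)$, so $\|\varphi\|=1$, while $\E$ refers to $Q$. For measurable functions $z_i$ to be chosen in Step 5, put
\[
e_i=\E\big[(R_{i,i+\ell}-z_i(X_i))^2\wedge1\big],\qquad
\mathcal E=\frac1\ell\sum_{i=1-\ell}^{N-1}e_i,\qquad
\mathcal E'=\E[R^2\wedge1].
\]

\emph{Step 2: one window.}
Fix $1-\ell\le i<N$ and let $r=\min\{i+\ell,N\}$, so that $r\ge1$. Define a path law $Q^i$ as follows. It agrees with $Q$ up to step $i$. From $i$ to $r$ it follows the uncontrolled chain, weighted by $e^{u_r(x_r)}$ and normalized given $X_i$. After $r$ it uses the transitions of $Q$.

The kernels $K$ inside the window cancel in $dQ^i/d\Pi$, so this density does not depend on $x_{i+1},\dots,x_{r-1}$. If $r=N$, it does not depend on $x_N$ either, because $e^{u_N}=\pi$.

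Let $A(x)$ be the affinity between the laws of $(X_{i+1},\dots,X_r)$ under $Q$ and $Q^i$, given $X_i=x$. Expanding the square gives
\begin{equation}\label{eq:aff}
\big\|\varphi-A(X_i)\sqrt{dQ^i/d\Pi}\big\|^2=\E[1-A(X_i)^2].
\end{equation}

To bound this, we embed the window in continuous time. Let $V_k=(1+h)^{r-k}X_k$ and $c_k=(1+h)^{r-k-1}\ge1$ for $k<r$, with $V_r=X_r$. Give step $k$ the duration $2hc_k^2$. The total duration satisfies $\theta\le2\tau e^{2\tau}\le1/(4L)$.

For $k\ge0$, the increment $V_{k+1}-V_k$ is that of a Brownian motion with the frozen drift $s_k(X_k)/c_k$. This drift is $L$-Lipschitz in $V_k$. The step contributes $h|s_k|^2+\sqrt{2h}\,s_k\cdot\xi_k$ to the exponent $\int b\cdot dW+\frac12\int|b|^2dt$.

If $i<0$, let $\theta_0$ be the time corresponding to index $0$. Read backward from $\theta_0$, the process $V$ is a Brownian motion started from $V_0\sim\gamma_w$, where $w=(1+h)^{2r}\ge1$. Given $V_i$, it is therefore a Brownian motion on $[0,\theta_0]$ weighted by $\gamma_w(V_0)$, which is proportional to $\gamma(X_0)$. Its drift $x\mapsto-x/(w+\theta_0-t)$ is $1$-Lipschitz. This interval contributes $\log\gamma(X_0)$ plus a function of $X_i$ to the exponent.

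In all cases, by \eqref{eq:ends}, the total exponent equals $u_r(X_r)-R_{i,r}$ plus a function of $X_i$. Apply Lemma~\ref{lem:short} conditionally on $X_i$, with $g=u_r$, and then restrict to the grid using (F1). This bounds \eqref{eq:aff} by $44e_i$. Let $\mathcal V_i\subset L^2(\Pi)$ be the subspace of functions of $(X_k)_{k\le i}$. We have shown that
\begin{equation}\label{eq:window}
\|\varphi-E_i\varphi\|^2\le44e_i,\qquad\text{and}\qquad
\operatorname{dist}(\varphi,\mathcal V_i)^2\le44e_i\ \text{ if } i\ge N-\ell .
\end{equation}

\emph{Step 3: joining the windows.}
For $i\le-\ell$ the set $J_i$ contains only negative indices, so $E_i\varphi=\varphi$. Let $\bar\varphi=\E_{P^*}[\varphi\mid X_N]$. Lemma~\ref{lem:gap} and \eqref{eq:window} give
\[
\|\varphi-\bar\varphi\|^2\le792\,\mathcal E/\tau^2 .
\]

\emph{Step 4: rounding.}
Let $G=\{R\le1\}$. On $G$ we have $|1-e^{R/2}|\le|R|\wedge1$. Hence
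\[
\|\varphi-\one_G\|^2=\E\big[(1-e^{R/2})^2\one_G+\one_{G^c}\big]\le\mathcal E' .
\]
Let $\psi=P^*(G\mid X_N)$, so that $\{X_N\in S\}=\{\psi\ge1/2\}$. Writing $\one_S$ for $\one_S(X_N)$, we obtain
\[
\|\one_G-\one_S\|^2=\int\min\{\psi,1-\psi\}\,d\Pi\le2\int\psi(1-\psi)\,d\Pi=2\|\one_G-\psi\|^2\le2\|\one_G-\bar\varphi\|^2 .
\]
The triangle inequality now yields
\begin{equation}\label{eq:round}
\|\varphi-\one_S\|\le\frac{40}\tau\sqrt{\mathcal E}+3\sqrt{\mathcal E'} .
\end{equation}

\emph{Step 5: the two losses.}
We show that the $z_i$ can be chosen so that the right side of \eqref{eq:round} is at most $\delta$.

First take $z_i=0$, so that $\mathcal E=\Lroll$. For some residue class of $i$ modulo $\ell$, the sum of the $e_i$ in that class is at most $\mathcal E$. The windows of this class tile $[0,N]$, and there are at most $T_\beta/\tau+2$ of them. By Cauchy--Schwarz, $\mathcal E'\le(T_\beta/\tau+2)\mathcal E$. As $\tau\le1/10$, the right side of \eqref{eq:round} is at most $\tau^{-1}(41+\sqrt{T_\beta})\sqrt{\Lroll}$.

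Next take $z_i(X_i)=\E[R_{i,i+\ell}\mid X_i]$. Put $f_j(x)=\E[R_{j,N}\mid X_j=x]$, a function of at most quadratic growth. The martingale $M_j=\E[R\mid(X_k)_{k\le j}]$ satisfies
\[
M_j-M_i=R_{i,j}+f_j(X_j)-f_i(X_i),\qquad\sum_j\E(M_j-M_{j-1})^2\le\Lpath .
\]
With $r$ as in Step 2, it follows that
\begin{equation}\label{eq:ei}
e_i\le2\E(M_r-M_i)^2+2\E\Var(f_r(X_r)\mid X_i).
\end{equation}
The last term vanishes if $r=N$. Otherwise write $X_r=Y+\sqrt{2h}\,\xi_{r-1}$, where $Y$ is a function of $X_{r-1}$.

Each step of $Q$ is a $(1+3hL)$-Lipschitz map followed by independent isotropic Gaussian noise of variance at most $2h$. For the added steps this follows from Gaussian conditioning. By (F3), the law of $Y$ given $X_i$ has Poincar\'e constant at most $2h(\ell-1)e^{6L\tau}\le4h(\ell-1)$. Gaussian integration by parts and Bessel's inequality give
\[
2h\,|\nabla(f_r*\gamma_{2h})(Y)|^2=\big|\E[f_r(X_r)\xi_{r-1}\mid Y]\big|^2\le\Var(f_r(X_r)\mid Y).
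\]
By the law of total variance,
\[
\E\Var(f_r(X_r)\mid X_i)\le(2\ell-1)\,\E\Var(f_r(X_r)\mid X_{r-1})\le4\ell\,\E\big[(M_r-M_{r-1})^2+R_{r-1,r}^2\big].
\]
Each martingale increment occurs in at most $\ell$ windows, and each $r<N$ ends at most one window. Summing \eqref{eq:ei} gives $\mathcal E\le10(\Lpath+\Lloc)$. Since $\mathcal E'\le\Lpath$, the right side of \eqref{eq:round} is at most $130\tau^{-1}\sqrt{\Lpath+\Lloc}$.

With the better of the two choices, we have $\|\varphi-\one_S\|\le\delta$ and $\sqrt{\mathcal E}\le\tau\delta/40$.

\emph{Step 6: conclusion.}
Since $\|\varphi\|=1$ and $\|\one_S\|^2=\widehat c^{\,-1}\int_S\pi$, we obtain (iii) and $p_0(S)>0$.

Let $\varphi_S=\one_S/\|\one_S\|$. The inner product $\langle\varphi,\varphi_S\rangle$ is the affinity between $Q$ and $P^*(\cdot\mid X_N\in S)$. Moreover,
\[
\big\|\varphi_S-\langle\varphi,\varphi_S\rangle\varphi\big\|^2=1-\langle\varphi,\varphi_S\rangle^2=\operatorname{dist}(\varphi,\R\one_S)^2\le\delta^2 .
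\]
By (F1), this proves (i).

There is an $i\in[N-\ell,N-\ell/2]$ with $e_i\le2\mathcal E$, and it satisfies $v_i\ge\tau$. By the Markov property of $P^*$ and \eqref{eq:cond}, we have $\operatorname{dist}(\varphi_S,\mathcal V_i)^2=\Phi_{v_i}(S)\ge\Phi_\tau(S)$. The last display and \eqref{eq:window} then give
\[
\sqrt{\Phi_\tau(S)}\le\delta+\sqrt{88\,\mathcal E}\le\tfrac{41}{40}\,\delta ,
\]
which proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mix}]
We use the contraction of variance along the heat flow, as in \cite{ccsw}. Let $\mu$ have Poincar\'e constant at most $C_P$ and let $f$ be bounded. Put $\mu^t=\mu*\gamma_t$ and $f^t=((f\mu)*\gamma_t)/\mu^t$. By (F3),
\[
\frac d{dt}\Var_{\mu^t}f^t=-\int|\nabla f^t|^2d\mu^t\le-\frac{\Var_{\mu^t}f^t}{C_P+t}.
\]
Hence $\Var_{\mu^\tau}f^\tau\le\frac{C_P}{C_P+\tau}\Var_\mu f$. With $\Lambda=1+C_P/\tau$ and $X\sim\mu$, this reads
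\[
\Var_\mu f\le\Lambda\,\E\Var\big(f(X)\mid X+\sqrt\tau\,\xi\big).
\]
Apply this to $f=\one_S$ in each component. Revealing the component can only reduce the expected conditional variance in \eqref{eq:cond}, so
\[
\sum_kw_k\,\mu_k(S)\mu_k(S^c)\le\Lambda\,p_0(S)\Phi_\tau(S).
\]
By Theorem~\ref{thm:main}(ii),
\[
\Big\|\one_Sp_0-\sum_{k\in I}w_k\mu_k\Big\|_1\le\sum_kw_k\min\{\mu_k(S),\mu_k(S^c)\}\le4\Lambda\delta^2p_0(S).
\]
Since $4\Lambda\delta^2<1$, the set $I$ is nonempty. Now use (F1) and Theorem~\ref{thm:main}(i).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:barrier}]
The path density of \eqref{eq:euler} is pointwise continuous in $t$. By Scheff\'e's lemma, the output law is continuous in total variation. By Corollary~\ref{cor:mix}, it lies at each time in the open ball of radius $d/2$ around the current $p_I$. These balls are disjoint, so $I$ is constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
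\emph{Step 1: construction.}
Let $\rho=\lambda p_0(B)$ and $f=\rho+(1-\rho)\one_B$. Define
\[
u^f_k(x)=\log\big((f\pi)*\gamma_{v_k}\big)(a_kx),
\]
and define $u^1_k$ in the same way with $f$ replaced by $1$. Both families satisfy $e^{u_k(x)}=\int K(x,y)e^{u_{k+1}(y)}dy$.

For small $h$ and large $T_\beta$, there is an index $0<j<N$ with $v/2\le v_j\le v$. Set
\[
u_k=\begin{cases}u^f_k,&1\le k\le j,\\ u^1_k,&k>j,\end{cases}
\qquad\qquad
(1+h)s_k=\begin{cases}\nabla u^f_k,&k<j,\\ \nabla u^1_k,&k\ge j,\end{cases}
\]
and choose $y_0$ so that $\widehat c=\int f\pi$.

\emph{Step 2: Lipschitz bounds.}
We have $a_k^2\le1+2v_k$, so $\|\nabla^2u^1_k\|_{\mathrm{op}}\le2L_0$. Now let $k\le j$. By (F2), every density proportional to $p_0(y)\gamma_{v_k}(z-y)$ has covariance at most $\sigma^2I$, where $\sigma^2=v_k+L_0v_k^2/(1+v_k)$.

This family is closed under exponential tilts, so each of its log-Laplace transforms has Hessian at most $\sigma^2I$. A centered marginal $\zeta$ in a unit direction is therefore sub-Gaussian, and $\E e^{\zeta^2/(4\sigma^2)}\le\sqrt2$. Reweighting by $f$ multiplies the density by at most $1/\rho$. By Jensen's inequality, the reweighted second moment of $\zeta$ is at most $4\sigma^2\log(\sqrt2/\rho)\le4\sigma^2\kappa$. Using (F2) again, and $v_k\ge v/2$,
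\[
\|\nabla^2u^f_k\|_{\mathrm{op}}\le\frac{4\kappa\sigma^2a_k^2}{v_k^2}\le4\kappa\Big(\frac4v+2L_0\Big)\le L .
\]
Thus Assumption~\ref{ass:lip} holds.

\emph{Step 3: comparison with an exact chain.}
Let $P$ be the Markov chain with initial density $p^f=e^{u_0^f-y_0}$ and transitions $P_k(x,dy)\propto K(x,y)e^{u_{k+1}(y)}dy$. Put
\[
\psi=P^*(X_N\in B\mid X_j),\qquad\Psi=\rho+(1-\rho)\psi=e^{(u^f_j-u^1_j)(X_j)} .
\]
Then $dP/dP^*=\Psi/\E_{P^*}\Psi$. Let $G_k$ be the log-density of $P_k$ with respect to the Euler transition, evaluated at $(X_k,X_{k+1})$, and let $G_{\mathrm{in}}=\log(p^f/\gamma)(X_0)$. By construction,
\begin{equation}\label{eq:decomp}
R_{k,k+1}=G_k+\one_{\{k=0\}}G_{\mathrm{in}}-\one_{\{k=j\}}\log\Psi .
\end{equation}

Integration by parts shows that $s_k(x)=\int\nabla u_{k+1}\,dP_k(x,\cdot)$, and that $P_k(x,\cdot)$ has the same mean as the Euler transition. Assume $hL\le1/4$. In the variable $\xi_k$, the law $P_k(x,\cdot)$ is then centered and $\frac12$-strongly log-concave. If $\tilde\xi$ is an independent draw from it, then
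\[
\E\big[|\nabla_{\xi_k}G_k|^2\mid X_k=x\big]\le4h^2L^2\,\E|\xi_k-\tilde\xi|^2\le12nL^2h^2=:\omega .
\]
By (F3), under $Q$ and given the past, $G_k$ has variance at most $\omega$ and mean in $[-\omega,0]$. A sum of $m$ consecutive $G_k$ thus has second moment at most $2m\omega+2m^2\omega^2$. Since $N\omega=12nL^2hT_\beta\to0$, the $G_k$ contribute $o(1)$ to the square root of each of the three losses, uniformly in $\ell\le N$.

The density $p^f$ is that of $X/a_0+(\sqrt{v_0}/a_0)\xi$, where $X$ has density proportional to $f\pi$. Here $a_0\to\infty$ and $v_0/a_0^2\to1$, so $\log(p^f/\gamma)\to0$ pointwise. Its absolute value is bounded by a fixed multiple of $1+|x|^2$: from above because $p^f$ is uniformly bounded, and from below by Jensen's inequality and the second moment of $p_0$. Hence $\E G_{\mathrm{in}}^2\to0$. In particular,
\[
\KL(Q\|P)\le\E|G_{\mathrm{in}}|+N\omega\to0,\qquad\text{so}\qquad\TV(Q,P)\to0 .
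\]

\emph{Step 4: the remaining term.}
We have $\E_{P^*}[\psi(1-\psi)]=p_0(B)\Phi_{v_j}(B)\le\rho$ and $\E_{P^*}\Psi\ge p_0(B)$. Therefore
\[
\E_{P^*}|\Psi-\one_B(X_N)|\le3\rho,\qquad
\E_P(1-\Psi)=\frac{\E_{P^*}[\Psi(1-\Psi)]}{\E_{P^*}\Psi}\le2\lambda .
\]
The first bound and (F1) give the claim on total variation.

For $\rho\le x\le1$, we have $(\log x)^2\wedge1\le2(1-x)$ and $(\log x)^2\le\kappa^2\big((\log x)^2\wedge1\big)$. These functions are bounded, so we may pass from $P$ to $Q$:
\[
\E\big[(\log\Psi)^2\wedge1\big]\le4\lambda+o(1),\qquad\E(\log\Psi)^2\le4\kappa^2\lambda+o(1).
\]
The term $\log\Psi$ in \eqref{eq:decomp} appears once in $R$, in one local residual, and in exactly $\ell$ rollouts. Minkowski's inequality now gives the stated bounds on the losses.

If $B=\R^n$, then $f=\Psi=1$. This term vanishes, and only the bound $2L_0$ is needed in Step 2.
\end{proof}

\end{document}
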